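# A Limit Law for Critical Clearing Time Sensitivity in Lightly Damped, Lightly Loaded Constrained Systems

Claude

*Autonomous unpublished manuscript*

*Abstract*—When critical clearing time (CCT) is set by a trajectory that grazes a relay limit, its first order sensitivity can be computed from that trajectory. We ask whether this sensitivity follows the trend of CCT when there is more than one machine. We consider a lossless system of $m\ge2$ machines and an infinite bus with one linear limit. Damping is of order $\varepsilon\to0$, angles are bounded by a suitable power of $\varepsilon$, and nondegenerate parameters are drawn from an arbitrary density. CCT then converges in probability to a smooth function, but its sensitivity to a machine's inertia generically does not converge to the slope of that function. The difference has order $\varepsilon^{-(m-2)/(m+1)}$ and a limit law that, up to an explicit scale, depends only on $m$. For $m\ge3$, the sensitivity diverges and its sign becomes a fair coin. For $m=2$, the normalized law has the tail $1/(12\pi^2s)$. Sensitivities to parameters that preserve the ratios of the modal frequencies do converge.

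## I. Introduction

A disturbance can trip a generator through an angle or frequency relay even when synchronism is never at risk. CCT must then be measured against the relay limit. Its sensitivity is meant to tell a planner which way to move a parameter, for example where to add inertia. This is useful only if the derivative at one operating point represents the behavior of CCT nearby.

Sharma, Pushpak, Chinde and Dobson [1] derived CCT sensitivity for unconstrained systems. Mishra, Pal and Centeno [2] treated inequality constraints. They obtained a formula for the case where the critical trajectory grazes the feasibility boundary at a semi-saddle pseudo equilibrium point, at some time $T$ after clearing. They validated it on one machine by checking tangency to the curve of CCT against inertia. The approach was later applied to a multi-machine example [3] and to differential algebraic models [4]. Fisher and Hiskens [5] use the growth of *trajectory* sensitivities to locate the recovery boundary, whereas our concern is the slope of the boundary itself. To our knowledge, it has not been asked how large $T$ is in a multi-machine system, or what a large $T$ does to the formula of [2].

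In this paper, we answer both questions for light damping and light loading. The formula is exact with probability tending to one, but it is evaluated at a late swing where the modes happen to align. It therefore measures how that alignment moves in addition to the trend of CCT. The description of rare alignments by random affine lattices comes from Marklof and Strömbergsson [6]. The closest mathematical work is that of Dettmann, Marklof and Strömbergsson [7] on hitting times of small targets by integrable flows. Here the flow is damped and not assumed integrable, the target is selected by the damping, and the quantity of interest is a parameter derivative.

## II. Stability of Lightly Damped Constrained Systems

Consider $m\ge2$ machines and an infinite bus with angle $\delta_0=0$,

$$M_i\ddot\delta_i+\varepsilon D_i\dot\delta_i=aP_i-\sum_{j=0}^mB_{ij}\sin(\delta_i-\delta_j). \tag{1}$$

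Here $M_i,D_i>0$, and the symmetric array $B$ takes the values $B^{pre}$, $B^{fault}$ and $B^{post}$. The number $\varepsilon>0$ scales the damping and $a$ scales the loading. In the state $x=(\delta,\dot\delta)/a$, the constraint is

$$h=L-c^Tx>0, \tag{2}$$

which covers an angle limit or a frequency limit. The data $M,D,P,B,c,L$ depend smoothly on a parameter vector $p$. A prime denotes the derivative in one fixed direction of $p$.

In the variable $x$, system (1) is analytic in $\nu=(\varepsilon,a^2)$. We allow $a=0$, which gives the linearized model with stiffness matrix $K_{ii}=\sum_{j\ne i}B_{ij}$, $K_{ij}=-B_{ij}$. The stable equilibrium points (SEPs) meant below are those that continue the equilibria of this model.

### A. CCT and Its Sensitivity at a Semi-Saddle

The fault starts at the pre-fault SEP and is cleared at time $\tau$. The CCT, $t_{cr}$, is the infimum of those $\tau$ for which the trajectory violates (2) or fails to converge to the post-fault SEP. Let $h(t,\tau,p)$ be the value of (2) at time $t$ after clearing.

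Grazing at time $T$ means $h=h_t=0$ at $(T,t_{cr})$. Formula (12) of [2] is the linearization of these two equations. It can be solved when $h_\tau h_{tt}\ne0$, and gives

$$t_{cr}'=-\,h'/h_\tau\quad\text{evaluated at }(T,t_{cr},p). \tag{3}$$

### B. Modal Envelope and Assumptions

Let $K^{post}e_j=\omega_j^2Me_j$ with $e_j^TMe_j=1$, and let $\gamma_j=\frac12e_j^TDe_j>0$. At $\nu=0$,

$$h(t,\tau)=h_s-\sum_{j=1}^m r_j^0(\tau)\cos\big(\omega_jt+\theta_j^0(\tau)\big),\qquad r^0_j\ge0, \tag{4}$$

where $h_s$ is the value of $h$ at the post-fault SEP. Adding the amplitudes, as in the absolute sum rule of structural dynamics, gives the *envelope margin* and the *envelope clearing time*,

$$E(\tau)=h_s-\sum_jr_j^0(\tau),\qquad t_0=\inf\{\tau\ge0:E(\tau)\le0\}. \tag{5}$$

Put $\rho_j=r_j^0(t_0)$, $\phi_j=\theta_j^0(t_0)$, $b=-E_\tau(t_0)$ and $g=\sum_j\gamma_j\rho_j$. The frequency ratios and relative phases are

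$$\alpha_j=\omega_j/\omega_m,\qquad \beta_j=(\phi_j-\alpha_j\phi_m)/2\pi,\qquad j<m. \tag{6}$$

We call $p$ *regular* if the following hold.

(A1) $K^{pre}$ and $K^{post}$ are positive definite, and $0<\omega_1<\dots<\omega_m$.

(A2) $0<t_0<\infty$, all $\rho_j>0$, and $b>0$.

(A3) The map $p\mapsto\alpha$ has rank $m-1$, and $p\mapsto(\alpha,\beta)$ has rank at least $m$.

The regular points form an open set $\mathcal P$ on which $t_0$ is smooth. Section V shows that regularity is generic. The loading $a=a(\varepsilon)$ is restricted as follows.

(A4) $0\le a^2\le\varepsilon^\kappa$ for a fixed $\kappa>(m-2)/(m+1)$.

For two machines, any $\kappa>0$ is allowed. For every $m$, (A4) lets the nonlinear terms, of size $a^2$, be much larger than the damping.

## III. Limit Law Derivation

### A. Overview

The scales can be guessed as follows. Aligning $m$ phases to within $\eta$ takes a time of about $\eta^{1-m}$. The resulting peak falls short of the envelope by about $\eta^2$ through misalignment and $\varepsilon\eta^{1-m}$ through damping. These losses balance at
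$$\eta=\varepsilon^{1/(m+1)},$$
which is the meaning of $\eta$ from now on.

Give $\mathbb R^m$ the inner product $\langle y,\tilde y\rangle=\frac12\sum_j\rho_jy_j\tilde y_j$, with norm $\|\cdot\|$. Let $\Pi$ be the orthogonal projection onto $\omega^\perp$. Define

$$V=\frac{(2\pi)^m\prod_j\sqrt{\rho_j/2}}{\|\omega\|},\qquad \ell=(Vg\varepsilon)^{\frac1{m+1}},\qquad w=\|\Pi\omega'\|,\qquad \sigma=\frac{2\ell^3w}{bg\varepsilon}. \tag{7}$$

Thus $\sigma$ is proportional to $\varepsilon^{-(m-2)/(m+1)}$, and $w=0$ exactly when $\alpha'=0$.

Let $\Lambda$ be a Haar random affine lattice in $\mathbb R\times\mathbb R^{m-1}$. This is a Haar random lattice $\Lambda_0$ of covolume one, shifted by a uniform point of $\mathbb R^m/\Lambda_0$. Define

$$(U,\Xi)=\operatorname{argmin}\{u+|\xi|^2:(u,\xi)\in\Lambda,\ u>0\},\qquad S=U\,\Xi_1. \tag{8}$$

Call $\Lambda$ *simple* if it has no point with $u=0$ and this minimizer is unique. For fixed $\Lambda_0$, a tie between two points is a nontrivial affine equation in the shift, as is $u=0$. Hence $\Lambda$ is almost surely simple.

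**Theorem 1.** *Assume (A4). Let $p$ have a density on $\mathcal P$ that does not depend on $\varepsilon$, and let $\Lambda$ be independent of $p$. Then, as $\varepsilon\to0$:*

*i. $t_{cr}-t_0\to0$ in probability. With probability tending to one, the critical post-fault trajectory touches $h=0$ at exactly one time $T$, the function $t_{cr}$ is $C^1$ near $p$, and (3) holds.*

*ii. $(p,\ g\varepsilon T/\ell^2)$ converges in distribution to $(p,U)$. In particular, $T$ has order $\varepsilon^{-(m-1)/(m+1)}$.*

*iii. If $w>0$ almost surely, then $\big(p,\ (t_{cr}'-t_0')/\sigma\big)$ converges in distribution to $(p,S)$.*

*iv. If $w=0$ almost surely, then $t_{cr}'-t_0'\to0$ in probability.*

Outside the event in (i), we set $T=t_{cr}'=0$.

The proof occupies Sections III-B to III-E. Since $\alpha$ is a submersion, the frequencies are rationally independent at almost every $p_0\in\mathcal P$. By approximation in $L^1$, it suffices to treat a continuous density supported inside a small ball around such a $p_0$. All estimates below are uniform on this ball.

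We shrink the ball so that $t_0(p)$ stays inside a compact interval $I$ on which all $r_j^0>0$ and $E_\tau<0$. We may also assume $\kappa\le1$. Then

$$|\nu|\le2\varepsilon^\kappa,\qquad |\nu|=o(\eta^{m-2}). \tag{9}$$

### B. Normal Form of the Post-Fault System

Choose complex modal coordinates in which, at $\nu=0$, we have $\dot z_j=i\omega_jz_j$ and $h=h_s-\sum_j\operatorname{Re}z_j$. This is possible because $\rho_j>0$, so every mode appears in $h$. Fix a polydisc containing in its interior all clearing states with $0\le\tau\le\max I$. The first step is classical higher order averaging [8].

**Lemma 1.** *On this polydisc there is a change of coordinates, smooth in $(z,p,\nu)$ and equal to the identity at $\nu=0$, after which the post-fault system is*

$$\dot z_j=(-\varepsilon\Gamma_j+i\Omega_j)z_j+O(\varepsilon^5). \tag{10}$$

*Here $\Gamma_j,\Omega_j$ are smooth real functions of $(|z_1|^2,\dots,|z_m|^2,p,\nu)$ that equal $\gamma_j,\omega_j$ at $\nu=0$. The remainder is $O(\varepsilon^5)$ in $C^2$ with respect to $(z,p)$.*

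*Proof.* Choose $N\ge2$ with $\kappa N\ge5$. Expand the vector field as $X_0+\sum\varepsilon^na^{2l}X_{nl}$. Every $X_{nl}$ is polynomial.

The monomial field $z^k\bar z^{\tilde k}\partial_{z_j}$ is an eigenvector of the Lie bracket with $X_0$, with eigenvalue $i((k-\tilde k)\cdot\omega-\omega_j)$. For bounded degree and $p$ near $p_0$, this vanishes only when the monomial is $z_j$ times a product of squared moduli. These are exactly the monomial fields invariant under separate rotations of the $z_j$. Hence every polynomial field of bounded degree equals its average over these rotations plus $[X_0,Y]$, where $Y$ is polynomial and smooth in $p$.

For $n+l=1,\dots,N-1$ in turn, apply the time-one map of the corresponding field $\sum\varepsilon^na^{2l}Y_{nl}$. This replaces the terms of that order by their averages, preserves lower orders, and keeps the higher coefficients polynomial. The final remainder is $O(|\nu|^N)=O(\varepsilon^5)$.

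At $\varepsilon=0$ the system is Hamiltonian, and the rotations are symplectic. By induction, the fields $Y_{0l}$ can be taken Hamiltonian. The averaged terms free of $\varepsilon$ then have Hamiltonians depending only on the $|z_j|^2$, so they contribute only to $\Omega_j$. Finally, the average of the damping term is $-\varepsilon\gamma_jz_j$. ∎

Put $\gamma=\frac12\min_j\gamma_j$. Equation (10) gives $|z_j(t)|\le e^{-\gamma\varepsilon t}|z_j(0)|+O(\varepsilon^4)$, so the trajectory never leaves the polydisc. For small $a$, the polydisc contains just one equilibrium. LaSalle's principle, applied to the energy of (1), shows that the trajectory converges to it. Also, for all $t\ge0$,

$$h(t,\tau)\ge E(\tau)+(1-e^{-\gamma\varepsilon t})\sum_jr_j^0(\tau)-O(|\nu|). \tag{11}$$

Call $(t,\tau)$ a *violation* if $h(t,\tau)\le0$. A violation during the fault corresponds to $t=0$. Thus $t_{cr}$ is the infimum of the clearing times of violations, provided this infimum is below $\max I$.

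### C. Constraint Function at Late Swings

Write $z_j=r_je^{i\theta_j}$, with values $r^{cl},\theta^{cl}$ at clearing. Let $\hat r(s)$ solve $d\hat r_j/ds=-\Gamma_j\hat r_j$ with $\hat r(0)=r^{cl}$. For $\tau\in I$ and $0\le t\le1/\varepsilon$,

$$r(t)=\hat r(\varepsilon t)+O(\varepsilon^2),\qquad \theta(t)=\theta^{cl}+\int_0^t\Omega(\hat r(\varepsilon t_1))\,dt_1+O(\varepsilon^2). \tag{12}$$

The same error bounds hold after one derivative in $\tau$ or $p$. To see this, use the variables $(r,\varepsilon\theta)$ and the time $s=\varepsilon t\in[0,1]$, during which the $r_j$ stay bounded away from zero. The truncated field is bounded in $C^2$ and the remainder is $O(\varepsilon^3)$ in $C^1$. Gronwall's inequality for the equation and its variational equation gives errors $O(\varepsilon^3)$, hence $O(\varepsilon^2)$ for $\theta$.

For fixed positive $r$, the function $h$ is a smooth $O(|\nu|)$ perturbation of $h_s-\sum r_j\cos\theta_j$. It therefore has a unique minimum on the torus, which is nondegenerate and attained at a smooth $\theta^*(r,p,\nu)=O(|\nu|)$. With $\psi=\theta-\theta^*$, write

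$$h=\mathcal E(r,p,\nu)+W(r,\psi,p,\nu),\qquad W\ge c_0\operatorname{dist}(\psi,2\pi\mathbb Z^m)^2, \tag{13}$$

where $c_0>0$, and $W$ and $W_\psi$ vanish at $\psi=0$. At $\nu=0$,
$$W=\sum_jr_j(1-\cos\psi_j),\qquad \mathcal E(\hat r(s))=h_s-\sum_jr_j^0(\tau)e^{-\gamma_js}.$$
Consequently, as $(s,\tau,\nu)\to(0,t_0,0)$, the smooth function $\hat E(s,\tau,p,\nu)=\mathcal E(\hat r(s),p,\nu)$ satisfies

$$\hat E_s\to g,\qquad \hat E_\tau\to-b,\qquad \hat E'\to b\,t_0'. \tag{14}$$

Let $t_\nu(p)$ be the zero of $\hat E(0,\cdot)$ in $I$. Let $\omega^\nu(p)$ and $\phi^\nu(p)$ be the values of $\Omega$ and $\psi$ at $t=0$, $\tau=t_\nu$. These three functions converge in $C^1$ to $t_0$, $\omega$ and $\phi$.

**Lemma 2.** *Fix $R>0$. For small $\varepsilon$, every violation with $0\le\tau\le t_\nu+R\eta^2$ satisfies, for some $k\in\mathbb Z^m$,*

$$\tau-t_\nu=O(\eta^2),\qquad \varepsilon t=O(\eta^2),\qquad \tilde\psi:=\psi-2\pi k=O(\eta). \tag{15}$$

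*Proof.* Since $E>0$ on $[0,t_0)$, inequality (11) forces first $\tau=t_0+o(1)$ and then $\varepsilon t=o(1)$. Now (12)–(14) give
$$0\ge h\ge-(b+o(1))(\tau-t_\nu)+(g+o(1))\varepsilon t+c_0\operatorname{dist}(\psi,2\pi\mathbb Z^m)^2-O(\varepsilon^2).$$
Together with $\tau-t_\nu\le R\eta^2$, this proves (15). ∎

Suppose the first two bounds of (15) hold. Then $t=O(\eta^{1-m})$, so (9) gives $|\nu|t=o(1/\eta)$. Moreover, $\Omega-\omega=O(|\nu|)$ in $C^1$, and $\hat r$ stays within $O(\eta^2)$ of $r^{cl}(t_\nu)$. Therefore (10) and (12) yield

$$\begin{aligned}\psi&=\phi^\nu+\omega^\nu t+o(\eta), &\psi_\tau&=o(1/\eta), &\psi'&=t\omega'+o(1/\eta),\\ \psi_t&=\omega+O(|\nu|), & r_t,\ r_{tt},\ \psi_{tt}&=O(\varepsilon), & r_\tau,\ r'&=O(1).\end{aligned} \tag{16}$$

If also $\tilde\psi=O(\eta)$, Taylor's formula gives $W=\|\tilde\psi\|^2+o(\eta^2)$ and $W_r,W_p=O(\eta^2)$, as well as

$$W_\psi\, y=2\langle\tilde\psi,y\rangle+o(\eta)\|y\|\qquad(y\in\mathbb R^m). \tag{17}$$

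Applying the chain rule to (13), we obtain throughout the region (15)

$$\begin{aligned}h&=g\varepsilon t-b(\tau-t_\nu)+\|\tilde\psi\|^2+o(\eta^2),\\ h_\tau&=-b+o(1),\qquad h_{tt}=2\|\omega\|^2+o(1),\end{aligned} \tag{18}$$

$$h_t=W_\psi\,\omega+O(\varepsilon+|\nu|\eta),\qquad h'=b\,t_0'+t\,W_\psi\,\omega'+o(1). \tag{19}$$

### D. Lattice of Candidate Swings

Define $\alpha^\nu,\beta^\nu$ from $\omega^\nu,\phi^\nu$ as in (6). For $k\in\mathbb Z^m$, put
$$t_k=\frac{2\pi k_m-\phi_m^\nu}{\omega_m^\nu},\qquad v_k=k_m\alpha^\nu+\beta^\nu-(k_1,\dots,k_{m-1}).$$
The vector $v_k$ measures the misalignment of the other modes when mode $m$ peaks, since

$$\phi^\nu+\omega^\nu t_k-2\pi k=2\pi(v_k,0). \tag{20}$$

Choose an isometry $J:\omega^\perp\to\mathbb R^{m-1}$ that is continuous in $p$. Let $\Lambda_\varepsilon(p)$ be the affine lattice of the points

$$u_k=\frac{2\pi g\varepsilon k_m}{\omega_m\ell^2},\qquad \xi_k=\frac{2\pi}{\ell}J\Pi(v_k,0). \tag{21}$$

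The first $m-1$ coordinate vectors and $\omega$ span a parallelepiped of volume $\omega_m\prod_j\sqrt{\rho_j/2}$ in our inner product. Dividing this by $\|\omega\|$ gives the absolute determinant of $v\mapsto J\Pi(v,0)$. Hence $\Lambda_\varepsilon$ has covolume $Vg\varepsilon/\ell^{m+1}=1$.

We use the classical equidistribution theorem for horospheres. If $\alpha$ has a fixed density on $\mathbb R^{m-1}$, then the lattice
$$\{(\eta^{m-1}n,\ (n\alpha-l)/\eta):n\in\mathbb Z,\ l\in\mathbb Z^{m-1}\}$$
converges in distribution to $\Lambda_0$ as $\eta\to0$. See [6, Sec. 5], or [9, Thm. 4], where it is stated for the dual lattices.

**Lemma 3.** *$(p,\Lambda_\varepsilon(p))$ converges in distribution to $(p,\Lambda)$.*

*Proof.* The lattice $\Lambda_\varepsilon$ is the image of $\tilde\Lambda_\varepsilon=\{(\eta^{m-1}k_m,v_k/\eta)\}$ under a linear map of determinant $\pm1$ that is continuous in $p$ and independent of $\varepsilon$. Such maps preserve Haar measure, so it suffices to treat $\tilde\Lambda_\varepsilon$.

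By (A3), for some $i$ we can complete $(\alpha^\nu,\beta_i^\nu)$ to local coordinates $y$ on the ball. These coordinates converge in $C^1$, so the density of $y$ converges in $L^1$. We may therefore treat this density as fixed.

Apply the theorem just quoted to the law of $\alpha$, weighted by a nonnegative test function of $y$. It shows that the unshifted lattice of $\tilde\Lambda_\varepsilon$ becomes Haar distributed and independent of $y$. The shifts range over compact tori, so the laws of $(y,\tilde\Lambda_\varepsilon)$ are tight. Consider any subsequential limit.

Adding $\eta s$ to the coordinate $\beta_i^\nu$ changes the law of $y$ by $o(1)$ in total variation. It leaves $\alpha^\nu$ fixed and translates $\tilde\Lambda_\varepsilon$ by $sf(y)+o(1)$, where $f=(0,\partial\beta/\partial\beta_i)\neq0$. Hence, in the limit, the conditional law of the shift given $(y,\Lambda_0)$ is invariant under translation by $sf(y)$ for every $s$.

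For each $y$, almost every $\Lambda_0$ has no nonzero dual vector orthogonal to $f(y)$. All nonconstant Fourier coefficients of the conditional law therefore vanish, and the shift is uniform. ∎

### E. Sensitivity at the Critical Swing

Take any sequence $\varepsilon\to0$. By Lemma 3 and Skorokhod's representation theorem, we may assume that $p$ converges and that $\Lambda_\varepsilon(p)$ converges to a simple $\Lambda$. We argue along such a sequence. Put $Z=U+|\Xi|^2$ and choose $R$ with $R\eta^2\ge\ell^2(Z+1)/b$.

Consider a violation with $\tau\le t_\nu+R\eta^2$, and the vector $k$ supplied by Lemma 2. By (16) and (20), we have $t-t_k=O(\eta)$ and $v_k=O(\eta)$. Thus $(u_k,\xi_k)$ lies in a fixed bounded set, and $u_k=g\varepsilon t/\ell^2+o(1)\ge-o(1)$. Since $\Lambda$ has no point with $u=0$, only finitely many candidates $k$ remain. Their points $(u_k,\xi_k)$ converge to distinct points of $\Lambda$ with $u>0$. We include among them the candidate $k^*$ that converges to $(U,\Xi)$.

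For each candidate, set $t=t_k+\ell\zeta$ and $\tau=t_\nu+\ell^2s$. By (16), (18) and (20), uniformly on any fixed box in $(\zeta,s)$,
$$\frac h{\ell^2}=u_k-bs+\Big\|\frac{2\pi}\ell(v_k,0)+\zeta\omega\Big\|^2+o(1).$$
The minimum of the squared norm over $\zeta$ is $|\xi_k|^2$. By (18), $h$ is strictly convex in $t$ and strictly decreasing in $\tau$ on the box. In a sufficiently large box, the violation with the least clearing time is therefore a single interior point with $h=h_t=0$. It has $s=(u_k+|\xi_k|^2)/b+o(1)$.

Since the minimizer in (8) is unique, $k^*$ eventually gives a strictly smaller clearing time than every other candidate. Hence

$$t_{cr}=t_\nu+\frac{\ell^2}b\,(Z+o(1)),\qquad T=\frac{\ell^2}{g\varepsilon}\,(U+o(1)),\qquad J\Pi\tilde\psi=\ell\,(\Xi+o(1)). \tag{22}$$

Next, fix a small $\varepsilon$ in the sequence and vary $p$. As $h_\tau h_{tt}\neq0$, the solution $(T,t_{cr})$ of $h=h_t=0$ continues smoothly. By Lemma 2, violations with no larger clearing time remain in a compact set, so they can accumulate only at the original point $(T,t_{cr})$. Near that point, $h_{tt}>0>h_\tau$ excludes any with a smaller clearing time. The continued solution is therefore the CCT, and (3) holds. Together with (22), this proves (i) and (ii).

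At the grazing point $h_t=0$, so (19) gives $TW_\psi\,\omega=O(\varepsilon T+|\nu|\eta T)=o(1)$. We may thus replace $\omega'$ by $\Pi\omega'$ in the expression for $h'$. By (17),
$$h'=b\,t_0'+2T\big(\langle\Pi\tilde\psi,\Pi\omega'\rangle+o(\eta)\,w\big)+o(1).$$
Substituting this, (18) and (22) in (3), we get

$$t_{cr}'=t_0'+\sigma\,\big(U\,\Xi\cdot n+o(1)\big)+o(1),\qquad n=J\Pi\omega'/w. \tag{23}$$

The middle term is absent if $w=0$, which proves (iv). If $w>0$ at the limiting $p$, then $\sigma$ is bounded away from zero. The law of $(U,\Xi)$ is invariant under orthogonal maps of $\Xi$. Given $p$, the variable $U\,\Xi\cdot n$ therefore has the law of $S$. This proves (iii). ∎

### F. Properties of the Limit Law

**Theorem 2.** *The law of $S$ is symmetric, has no atoms, and has support $\mathbb R$. For $m=2$,*
$$\Pr(S>s)\sim\frac1{12\pi^2s}\qquad(s\to\infty).$$

*Proof.* Symmetry follows from orthogonal invariance. For $u>0$, let
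$$C(u,\xi)=\{(\tilde u,\tilde\xi):\tilde u>0,\ \tilde u+|\tilde\xi|^2<u+|\xi|^2\}.$$
Integrating over the uniform shift shows that $(U,\Xi)$ has the density
$$Q(u,\xi)=\Pr\big(\Lambda_0\text{ misses }C(u,\xi)-(u,\xi)\big).$$
In particular, $S$ has no atoms.

The tangent hyperplane at $(u,\xi)$ meets the closure of $C(u,\xi)$ only at that point. Take an affine lattice through $(u,\xi)$ with one layer in this hyperplane, so dense that the other layers miss the closure. All nearby affine lattices have their minimizer near $(u,\xi)$. Thus $(U,\Xi)$ has the whole half-space as its support, and $S$ has support $\mathbb R$.

Now let $m=2$ and $u\xi>s$. We estimate $Q$ through a short lattice vector, as in [10]. Write $u=A_1A_2$ and $2\xi=A_1-A_2$ with $A_1>A_2>0$, so that $A_1^3>A_1^2A_2>2s$. The area preserving map $y_1=\tilde\xi-\xi$, $y_2=u-\tilde u-2\xi y_1$ takes $C(u,\xi)$ to
$$\Sigma=\{y:\ y_1^2<y_2<A_1A_2-(A_1-A_2)y_1\},$$
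whose area is $|\Sigma|=(A_1+A_2)^3/6$. We claim that, uniformly as $s\to\infty$,

$$Q=\big(4/\pi^2+o(1)\big)A_1^{-6}. \tag{24}$$

Let $G(d)=\{0<y_1\le d,\ |y_2|\le y_1^2\}$. For small $d$, any two vectors in $G(d)$ have determinant below one in absolute value. So $\Lambda_0$ has at most one primitive vector there. By Siegel's formula [11], the mean number of primitive vectors in a planar set is $6/\pi^2$ times its area. Hence $G(d)$ contains one with probability $4d^3/\pi^2$. For a primitive $v$, the lattice lies on the lines where $l(y)=v_1y_2-v_2y_1$ is an integer, with spacing $|v|$ on each.

*Lower bound.* Suppose $v\in G(1/(A_1^2+1))$ is primitive. On $\Sigma$ we have $|y_1|<A_1$ and $0<y_2<A_1^2$, so $|l|<1$. The lattice points with $l=0$ are the multiples of $v$, and they satisfy $y_2\le y_1^2$. Thus $\Lambda_0$ misses $\Sigma$.

*Upper bound.* Suppose $\Lambda_0$ misses $\Sigma$, and put $\chi=2|\Sigma|^{-1/2}=o(1)$. The set $\chi\Sigma$ has area greater than one, so two of its points differ by a nonzero lattice vector. Hence, for some primitive $v$, the set $\Sigma$ has a chord parallel to $v$ of length at least $|v|/\chi$.

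Chord length is concave on the interval $l(\Sigma)$ and is at most $|v|$ at its integer points. Every such integer thus lies within $\chi|l(\Sigma)|$ of an endpoint. It follows that $|l(\Sigma)|\le1/(1-2\chi)$. Evaluating $l$ at the boundary points $0$, $(-A_1,A_1^2)$ and $(-A_1/2,A_1^2/4)$ gives
$$|v_1A_1^2+v_2A_1|\le1+o(1),\qquad v_1A_1^2=O(1),\qquad v_2A_1=O(1).$$
Since $A_1^2A_2>2s$, both $v$ and $-v$ satisfy the right-hand inequality defining $\Sigma$ for large $s$. Both must then fail the left-hand one, so $|v_2|\le v_1^2$. Consequently $v_2A_1=o(1)$, and one of $\pm v$ lies in $G((1+o(1))A_1^{-2})$. This proves (24).

Finally, $du\,d\xi=\frac12(A_1+A_2)\,dA_1dA_2$. Setting $A_2=\lambda A_1$,
$$\Pr(S>s)\sim\frac2{\pi^2}\int_0^1(1+\lambda)\int_{A_1^3>\frac{2s}{\lambda(1-\lambda)}}\frac{dA_1}{A_1^4}\,d\lambda=\frac1{3\pi^2s}\int_0^1\lambda(1-\lambda^2)\,d\lambda=\frac1{12\pi^2s}.\qquad∎$$

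## IV. Overall Computation

The trend $t_0'$ and the fluctuation scale $\sigma$ can both be computed without simulating the post-fault system.

---

**Algorithm 1 – Trend and Fluctuation Scale of CCT Sensitivity**

i. **COMPUTE** the post-fault modes $\omega_j,e_j,\gamma_j$ and the derivatives $\omega_j',e_j'$.

ii. **INTEGRATE** the undamped linearized fault-on system and its parameter sensitivity until $E(\tau)=0$.

iii. **SET** $t_0=\tau$, $b=-E_\tau$ and $t_0'=E'/b$.

iv. **EVALUATE** $\sigma$ and the grazing time scale $\ell^2/(g\varepsilon)$ from (7).

---

Three remarks apply under the hypotheses of Theorem 1.

a. Any fixed simulation horizon misses the critical swing with probability tending to one, by Theorem 1(ii).

b. A coarse finite difference recovers the trend. If $\Delta\to0$ and $\Delta/\varepsilon^{2/(m+1)}\to\infty$, the difference quotient of $t_{cr}$ with step $\Delta$ converges to $t_0'$ in probability. Indeed, $(t_{cr}-t_\nu)/\eta^2$ is bounded in probability by (22). The same holds at the shifted parameter, whose law differs by $o(1)$ in total variation. Finally, $t_\nu\to t_0$ in $C^1$.

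c. Further linear limits change nothing if their envelope margins are positive on $[0,t_0]$, since (11) holds for each of them. Two limits with the same envelope clearing time are not covered.

## V. Results

We first check (A1)–(A3), beginning with the multi-machine version of the test fault in [2]. All electrical outputs vanish during the fault, so $B^{fault}=0$, and the topology is restored afterwards, so $B^{pre}=B^{post}$. Let $e_{ji}$ be entry $i$ of $e_j$. For a limit on $\delta_1$, mode $j$ contributes $e_{j1}(e_j^TP)\big[\frac{\tau^2}2\cos\omega_jt+\frac\tau{\omega_j}\sin\omega_jt\big]$ to $c^Tx$. Hence

$$r_j^0=|e_{j1}\,e_j^TP|\;\tau\sqrt{\frac{\tau^2}4+\frac1{\omega_j^2}},\qquad \theta_j^0=\arctan\frac{\omega_j\tau}2+\text{const}. \tag{25}$$

For a limit on $\dot\delta_1$, the amplitude gains a factor $\omega_j$ and the phase shifts by $\pi/2$. In both cases, for $\tau>0$,

$$\partial_\tau(\theta_1^0-\alpha_1\theta_m^0)=\frac{2\omega_1}{4+\omega_1^2\tau^2}-\frac{2\omega_1}{4+\omega_m^2\tau^2}>0. \tag{26}$$

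**Proposition 1.** *Let (2) limit the angle or speed of one machine. Let $p=(M,P,B^{pre},B^{fault},B^{post},L)$ with all couplings positive. Almost every $p$ with $0<t_0<\infty$ is regular and has $w>0$ in the direction of each $M_i$. The same holds in the subfamilies with $B^{fault}=0$, with $B^{pre}=B^{post}$, or with both.*

*Proof.* Positive couplings make $K$ positive definite. As $B^{post}$ varies, $M^{-1/2}K^{post}M^{-1/2}$ ranges over an open set of symmetric matrices. Almost every such matrix has a simple spectrum and satisfies $e_{ji}\ne0$, $e_{1i}^2\ne e_{2i}^2$ and $\det(e_{ji}^2)\ne0$. This is because each of the last three conditions excludes only a null set of orthogonal eigenvector matrices. Since
$$\partial\omega_j/\partial M_i=-\tfrac12\omega_je_{ji}^2,$$
the map $\alpha$ has rank $m-1$, and $w>0$ for each $M_i$.

Fix such $M$ and $B^{post}$. The complex amplitudes $r^0_je^{i\theta^0_j}$ are real analytic in $(\tau,P,B^{pre},B^{fault})$, with $B^{fault}$ allowed to be any real array. Therefore so is
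$$F=\prod_j(r_j^0)^2\cdot\partial_\tau(\theta_1^0-\alpha_1\theta_m^0).$$
By (25) and (26), $F$ is not identically zero in any of the stated families. For almost every choice of $P$ and the couplings, its zeros in $\tau$ are thus isolated.

Away from these zeros, $\sum_j r_j^0$ is smooth. The limit $L$ enters only through an additive shift of $h_s$. By Sard's theorem, for almost every $L$ we have $F(t_0)\ne0$ and $b\ne0$. Since $t_0$ is a first crossing, $b>0$, and (A2) holds. Moreover, $\partial t_0/\partial L=1/b$, so $\partial\beta_1/\partial L\ne0$ while $\partial\alpha/\partial L=0$. This gives (A3). ∎

Sensitivities to individual inertias thus fall under Theorem 1(iii). The relay setting, the fault-on network and a common scaling of all inertias leave $\alpha$ unchanged, and fall under Theorem 1(iv). So does the dispatch $P$, because the loading is light.

**Corollary 1.** *Under the hypotheses of Theorem 1(iii), the following hold as $\varepsilon\to0$.*

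*i. For $m\ge3$, $|t_{cr}'|\to\infty$ in probability and $\Pr(t_{cr}'>0)\to\frac12$. If $t_0'\ne0$ almost surely, then also $\Pr(t_{cr}'t_0'<0)\to\frac12$.*

*ii. For $m=2$, $t_{cr}'$ converges in distribution to $t_0'+\sigma S$, where*

$$\sigma=\frac{4\pi^2\rho_1\rho_2\,|\omega_1\omega_2'-\omega_2\omega_1'|}{b\,(\rho_1\omega_1^2+\rho_2\omega_2^2)} \tag{27}$$

*does not depend on the damping. The mean of $|t_{cr}'|$ tends to infinity. If $t_0'\ne0$ almost surely, then $\Pr(t_{cr}'t_0'<0)\to\Pr(\sigma S>|t_0'|)\in(0,\frac12)$.*

*Proof.* For $m\ge3$ we have $\sigma\to\infty$, while $S$ is symmetric, atomless and independent of $p$. For $m=2$, equation (7) gives $\sigma=2Vw/b$ with $w=\sqrt{\rho_1\rho_2}\,|\omega_1\omega_2'-\omega_2\omega_1'|/(2\|\omega\|)$, which is (27). The remaining claims follow from Theorem 2 and Fatou's lemma. ∎

As an example, take two machines under the test fault, with $M_1=M_2=1$, $P=(1,1)$, $B_{10}=3$, $B_{12}=2$ and $B_{20}=0$. Then $\omega=(1,\sqrt6)$, $e_1=(1,2)/\sqrt5$ and $e_2=(2,-1)/\sqrt5$. Limit $\delta_1$, with $L\approx1.596$ chosen so that $t_0=1$. By (25), (26) and $\det(e_{ji}^2)\ne0$, this point is regular for $p=(M_1,M_2,L)$.

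Equations (25) and (27) give $\rho\approx(0.671,0.258)$ and $b\approx1.218$. In the direction of $M_1$, they give $t_0'\approx0.455$ and $\sigma\approx1.86$. For parameters spread over a small neighborhood of this point, the limiting sensitivity is therefore close to $0.455+1.86\,S$. The trend says that adding inertia lengthens CCT, while the exact derivative says the opposite whenever $S$ is below about $-0.245$.

## VI. Conclusions

We determined the limiting behavior of the semi-saddle sensitivity formula for lossless, lightly damped and lightly loaded multi-machine systems with one active linear limit. The formula is exact with probability tending to one. It converges to the trend of CCT for parameters that preserve the modal frequency ratios. For parameters that change these ratios, it carries a fluctuation with a universal law, which is comparable to the trend for two machines and dominates it for three or more. In either case, the trend can be recovered from the modal envelope or from a coarse finite difference.

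The results are asymptotic and give no rate of convergence. They do not cover a loading that stays fixed as the damping vanishes, where (A4) fails. That case remains open.

## References

[1] S. Sharma, S. Pushpak, V. Chinde, and I. Dobson, "Sensitivity of transient stability critical clearing time," *IEEE Trans. Power Syst.*, vol. 33, 2018.

[2] C. Mishra, A. Pal, and V. A. Centeno, "Critical clearing time sensitivity for inequality constrained systems," arXiv:1902.08893, 2019.

[3] C. Mishra, R. S. Biswas, A. Pal, and V. A. Centeno, "Critical clearing time sensitivity for inequality constrained systems," arXiv:1909.06696, 2019.

[4] C. Mishra, "Critical clearing time sensitivity for differential-algebraic power system model," arXiv:2007.10813, 2020.

[5] M. W. Fisher and I. A. Hiskens, "Determining disturbance recovery conditions by inverse sensitivity minimization," arXiv:2501.07516, 2025.

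[6] J. Marklof and A. Strömbergsson, "The distribution of free path lengths in the periodic Lorentz gas and related lattice point problems," *Ann. of Math.*, vol. 172, 2010.

[7] C. P. Dettmann, J. Marklof, and A. Strömbergsson, "Universal hitting time statistics for integrable flows," *J. Stat. Phys.*, vol. 166, 2017.

[8] J. A. Sanders, F. Verhulst, and J. Murdock, *Averaging Methods in Nonlinear Dynamical Systems*, 2nd ed. Springer, 2007.

[9] J. Marklof, "The asymptotic distribution of Frobenius numbers," *Invent. Math.*, vol. 181, 2010; arXiv:0902.3557.

[10] A. Strömbergsson, "On the probability of a random lattice avoiding a large convex set," *Proc. London Math. Soc.*, vol. 103, 2011.

[11] C. L. Siegel, "A mean value theorem in geometry of numbers," *Ann. of Math.*, vol. 46, 1945.
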